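# A SHORT CONVERGENCE PROOF FOR THE QUANTIZED PENALTY ADMM WITH SUMMABLE ERRORS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the convergence theorems of Liu, Dou, Fan, and Cheng for their penalty ADMM with quantized communication. The objective is convex with Lipschitz gradient, the step size satisfies their condition, and the quantization errors are summable. The last requirement holds if the quantizer does not saturate, which their analysis also needs. One projection inequality and one triangle inequality yield convergence to a solution of the penalized problem and an ergodic $O(1/k)$ rate. For strongly convex objectives and geometrically decaying errors, they yield an R-linear rate with a smaller contraction factor than the published one. Two of the published constants are incorrect. We give counterexamples and prove corrected versions.

*Keywords:* quantized communication, distributed optimization, ADMM, convergence rate

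*Classification:* 90C25

## 1. INTRODUCTION

Agents that minimize a sum of private costs over a network must approach agreement while exchanging finitely many bits. In [14], the consensus constraint was replaced by a quadratic penalty, and the penalized problem was solved by a linearized ADMM. In [9], a proximal gradient method was combined with a quantizer whose range shrinks geometrically. Liu, Dou, Fan, and Cheng [5] used both devices in the quantized penalty ADMM (QP-ADMM). Their main result [5, Theorems 3.2–3.4] is that QP-ADMM converges, with an ergodic $O(1/k)$ rate for convex objectives and an R-linear rate for strongly convex ones. The proof runs through about seventy numbered formulas, many of which track products of the quantization error with the iterates.

Shorter arguments exist for related iterations. Lu and Yang [6] proved the $O(1/k)$ gap bound for exact ADMM and primal-dual methods in four lines; their inexact version assumes a bounded primal-dual region. Condat [3] proved convergence under summable errors, without rates. Rasch and Chambolle [10] obtained inexact versions of the rates in [1]. They estimate the error products by Cauchy–Schwarz, bound the iterates with a recursion lemma from [12], and substitute this bound back.

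Our contributions are as follows.

1) We keep the optimality gap under the same square root as the distance to the solution. Quantization then adds a vector of known length, and the triangle inequality disposes of it. No error products, a priori bounds on the iterates, or variable test multipliers are needed.

2) From this one inequality we deduce all three convergence statements, for smooth convex objectives, the step sizes of [5], and summable errors (geometric errors for the linear rate). Sections 6.1–6.4 contain the whole proof. The constraint sets need not be compact, and the linear rate needs no extra step-size restriction.

3) We also recover the estimates of [5] in their original form. Its Theorem 3.1 holds as printed. The constants in its Theorems 3.3 and 3.4 are false as printed, and we correct them.

The ingredients are known. The projection step is the three-point inequality of [2]. The function $U_k$ below is that of [5], and the quadratic form $q$ is the primal-dual metric of [3, 4, 13]. Treating summable errors by the triangle inequality goes back at least to [11], and is used for quantized contractions in [7]. The telescoping of the averaged ADMM residual is standard; see, e.g., [8]. Our contribution is the combination in 1).

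Section 2 fixes the setting, and Section 3 states the algorithm and the results. Section 4 gives the counterexamples, Section 5 concludes, and the Appendix contains the proofs.

## 2. PRELIMINARIES

### 2.1. Notation

Variables are $n\times m$ matrices, with the Frobenius inner product and norm. For $P\succeq0$ we write $\|x\|_P^2=\langle x,Px\rangle$. The extreme eigenvalues of $P$ are $\mu_{\min}(P)$ and $\mu_{\max}(P)$.

### 2.2. Problem formulation

Agent $i$ holds the row $x_i\in\mathbb R^m$ of $x$, a cost $f_i$, and a set $\mathbb K_i$. Put $f(x)=\sum_i f_i(x_i)$ and $\mathbb K=\prod_i\mathbb K_i$. Let $W$ be the symmetric, doubly stochastic mixing matrix of the network, and put $L=I-W$ and $B=L^{1/2}$. Then $L$ is singular and $0\preceq L\preceq 2I$. For $\epsilon>0$, the penalized problem is

$$\min\ \psi(x,z)=f(x)+\tfrac1{2\epsilon}\|z\|^2\quad\text{s.t. } Bx=z,\ x\in\mathbb K. \tag{1}$$

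**Assumption 1.** Each $f_i$ is convex with $L_f$-Lipschitz gradient, where $L_f>0$. Each $\mathbb K_i$ is closed and convex, and (1) has a solution.

Let $\mu\in[0,L_f]$ be a common strong convexity constant of the $f_i$, so that $\mu=0$ is the general convex case. Fix a solution $(x^*,z^*)$ and put $\lambda^*=z^*/\epsilon$. Since $x^*$ minimizes $f(x)+\frac1{2\epsilon}\|Bx\|^2$ over $\mathbb K$, we have $\langle\nabla f(x^*)+B\lambda^*,x-x^*\rangle\ge0$ on $\mathbb K$. Hence

$$g(x):=f(x)-f(x^*)+\langle B\lambda^*,x-x^*\rangle\ge\tfrac\mu2\|x-x^*\|^2,\qquad x\in\mathbb K. \tag{2}$$

The Lagrangian gap

$$\Gamma(x,z):=\psi(x,z)-\psi(x^*,z^*)+\langle\lambda^*,Bx-z\rangle=g(x)+\tfrac1{2\epsilon}\|z-z^*\|^2 \tag{3}$$

is therefore convex, and nonnegative for $x\in\mathbb K$.

### 2.3. The quantizer

Let $y^k$ be the quantized value of $x^k$, written $x^{Q,k}$ in [5], and let $e^k=y^k-x^k$. Fix $C>0$, $\theta\in(0,1)$, and a number of bits $b\ge1$. For each entry, the quantizer divides the interval of length $C\theta^k$ centered at the corresponding entry of $y^{k-1}$ into $2^b$ equal cells. It returns the midpoint of the cell containing the input. An input outside the interval is clipped, and the quantizer is then said to *saturate*. This is the reading of [5, (4)] under which the error bound [5, (5)] holds. Without saturation,

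$$\|e^k\|\le\eta\theta^k\quad(k\ge1),\qquad \eta:=\sqrt{nm}\,C/2^{b+1}. \tag{4}$$

For the general convex case we need only the following consequence of (4).

**Assumption 2.** $E:=\sum_{k\ge1}\|e^k\|<\infty$.

**Remark 1.** The proofs in [5] use (4) at every step (see [5, (44)]), although it is not listed as a hypothesis. Some such hypothesis is necessary. Each entry of $y^k$ travels a total distance of at most $C\theta/(2(1-\theta))$, so a more distant solution cannot be reached.

## 3. ALGORITHM AND CONVERGENCE ANALYSIS

### 3.1. The algorithm

For $\alpha,c>0$ and a starting point $(y^0,z^0,\lambda^0)$, QP-ADMM [5, (10)] is

$$x^{k+1}=\operatorname{Proj}_{\mathbb K}\big(y^k-c[\nabla f(y^k)+B\lambda^k+\alpha B(By^k-z^k)]\big), \tag{5a}$$

$$y^{k+1}=x^{k+1}+e^{k+1}, \tag{5b}$$

$$z^{k+1}=(\lambda^k+\alpha By^{k+1})/(\alpha+1/\epsilon), \tag{5c}$$

$$\lambda^{k+1}=\lambda^k+\alpha(By^{k+1}-z^{k+1}). \tag{5d}$$

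The last two lines give $\lambda^k=z^k/\epsilon$ for $k\ge1$. Put $G=I-\alpha cL$ and $M=G/c$.

**Assumption 3.** $M\succeq L_fI$, that is, $c\le1/(L_f+\alpha\mu_{\max}(L))$.

The strict form of this condition is assumed in [5]. By the definition of $M$,

$$\|\xi\|_M^2+\alpha\|B\xi\|^2=\tfrac1c\|\xi\|^2\quad\text{for all }\xi. \tag{6}$$

### 3.2. Convergence analysis

We measure the distance to the solution by

$$U_k=\|y^k-x^*\|_M^2+\alpha\|z^k-z^*\|^2+\tfrac1\alpha\|\lambda^k-\lambda^*\|^2,\qquad D_k=\Big(U_k+\tfrac2\epsilon\|z^k-z^*\|^2\Big)^{1/2}.$$

In the notation of [5], $U_k=2\|u^k_{[Q]}-u^*\|_H^2$.

**Theorem 3.1.** Under Assumptions 1 and 3, for any starting point, any errors, and all $k\ge0$,

$$\sqrt{D_{k+1}^2+2g(x^{k+1})}\ \le\ \sqrt{U_k-\mu\|y^k-x^*\|^2}+\frac{\|e^{k+1}\|}{\sqrt c}. \tag{7}$$

*Proof.* See Appendix 6.1. □

#### 3.2.1. General convex objective functions

**Theorem 3.2.** Under Assumptions 1–3, from any starting point, $(y^k,z^k,\lambda^k)$ converges to a triple $(\bar x,z^*,\lambda^*)$ in which $(\bar x,z^*)$ solves (1).

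*Proof.* See Appendix 6.2. □

Let $\breve x^k=\frac1k\sum_{t=1}^kx^t$ and $\breve z^k=\frac1k\sum_{t=1}^kz^t$.

**Theorem 3.3.** Under Assumptions 1–3, for any starting point and all $k\ge1$,

$$\max\big\{|\psi(\breve x^k,\breve z^k)-\psi(x^*,z^*)|,\ \|\lambda^*\|\,\|B\breve x^k-\breve z^k\|\big\}\le\frac Qk, \tag{8}$$

where

$$Q=\tfrac12\Big(\sqrt{U_0}+\tfrac E{\sqrt c}\Big)^2+\|\lambda^*\|\Big(\tfrac1{2\alpha}\|\lambda^*\|+\tfrac1\alpha\|\lambda^0-\lambda^*\|+\sqrt2E\Big).$$

*Proof.* See Appendix 6.3. □

#### 3.2.2. Strongly convex objective functions

**Theorem 3.4.** Let Assumptions 1 and 3 hold, with $\mu>0$ and $z^0=\epsilon\lambda^0$. Put $s=\alpha\epsilon$ and

$$\rho=\max\Big\{1-c\mu,\ \frac{1+s^2}{(1+s)^2}\Big\}^{1/2}<1.$$

Then

$$D_k\le\rho^kD_0+\frac1{\sqrt c}\sum_{j=1}^k\rho^{k-j}\|e^j\|. \tag{9}$$

If (4) holds, then for every $\gamma$ with $\gamma\ge\rho$ and $\gamma>\theta$,

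$$D_k\le\gamma^k\Big(D_0+\frac{\eta\theta}{\sqrt c\,(\gamma-\theta)}\Big). \tag{10}$$

*Proof.* See Appendix 6.4. □

**Remark 2.** Theorem 3.4 of [5] assumes $G\succ0$ (implicitly), together with

$$\delta:=1-\frac{cL_f^2}{\mu\,\mu_{\min}(G)}>0\quad\text{and}\quad\theta<\tau_2:=\max\Big\{\frac1{1+cc_1},\ \frac{1+s^2}{1+s^2+s/2}\Big\},$$

where $c_1=\mu\delta/(1+\delta)$. It asserts that the squared error is $O(\tau_2^k)$. These hypotheses imply Assumption 3, because $\mu_{\min}(M)>L_f^2/\mu\ge L_f$. Moreover $\rho^2<\tau_2$, because $1-c\mu<1/(1+c\mu)\le1/(1+cc_1)$ and $2s>s/2$. Thus (10) gives that assertion with $\gamma=\sqrt{\tau_2}$, and it gives a strictly better rate with a slightly smaller $\gamma$.

### 3.3. The constants of [5]

This subsection is not needed for Theorems 3.1–3.4. It permits a comparison with the printed estimates. Let $A$ bound $\|y^k-x^*\|$ for all $k$, as in [5, Assumption 5]. The constants of [5] are

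$$\Lambda=(\alpha+\tfrac1{2\epsilon})\eta^2\theta^{2(k+1)}+\tfrac Ac\eta\theta^{k+1},\qquad\Lambda_1=\frac{(\alpha+\frac1{2\epsilon})\eta^2\theta^2}{1-\theta^2},\qquad\Lambda_2=\frac{A\eta\theta}{c(1-\theta)},$$

$$N=\alpha+\tfrac1{2\epsilon}+\tfrac1{\alpha\epsilon^2},\qquad\Lambda_3=\frac{(2\alpha+\frac1\epsilon)\eta^2\theta^2}{N(1-\theta^2/\tau_2)},\qquad\Lambda_4=\frac{2A\eta\theta}{cN(1-\theta/\tau_2)}.$$

With $c_2=(c_1+1/c)/N$, put

$$V_k=c_2\|y^k-x^*\|_G^2+\|z^k-z^*\|^2,$$

$$Q_1^\pm=\tfrac12\|y^0-x^*\|_M^2+\tfrac\alpha2\|z^0-z^*\|^2+\tfrac4\alpha\|\lambda^*\|^2\pm\tfrac1\alpha\|\lambda^0\|^2+\Lambda_1+\Lambda_2 .$$

**Proposition 3.5.** Let Assumptions 1 and 3 and the bound (4) hold, and let $z^0=\epsilon\lambda^0$, as in [5].

(a) With $\tau=\frac12\mu_{\min}(M-L_fI)$, which is positive if $M\succ L_fI$,

$$\tfrac12(U_k-U_{k+1})+\Lambda\ge\tau\|y^k-x^{k+1}\|_G^2+\tfrac1\epsilon\|z^k-z^{k+1}\|^2+\tfrac1{2\alpha}\|\lambda^k-\lambda^{k+1}\|^2 .$$

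(b) Inequality (8) holds with $Q=Q_1^++\Lambda_1+\sqrt2\|\lambda^*\|\eta\theta/(1-\theta)$.

(c) If $\mu>0$, $\delta>0$, and $\theta<\tau_2$, then $V_{k+1}\le\tau_2^{k+1}\big(V_0+\frac43\Lambda_3+\Lambda_4\big)$.

*Proof.* See Appendix 6.5. □

Part (a) is [5, Theorem 3.1]. Theorem 3.3 of [5] states (b) with $Q=Q_1^-$, and its Theorem 3.4 states (c) with $1$ in place of $\frac43$. The next section shows that the change of sign, the last term in (b), and the factor $\frac43$ are all needed. We do not claim that the second copy of $\Lambda_1$ in (b) is needed.

## 4. COUNTEREXAMPLES

Take $n=2$, $m=1$, $p=(1,-1)^{\mathrm T}$, and $L=\frac\ell2pp^{\mathrm T}$ with $0<\ell<2$. Let $\alpha=L_f=1$, $c=\frac14$, and $2^b\theta\ge1$. Then $M\succ2I$.

In both examples $x^k=x^*$ for all $k\ge1$, and the entries of $y^0-x^*$ have modulus at most $C/2^{b+1}$. Since $C\theta^{k-1}/2^{b+1}\le C\theta^k/2$, induction shows that the quantizer never saturates. Hence (4) holds and we may take $A=\eta$.

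**Example 1** (the sign, and the factor $\frac43$). Let $\mathbb K=\{0\}$, $f(x)=\frac12\|x\|^2$, and $y^0=-tp$ with $t>0$ small. Then $x^*=z^*=\lambda^*=0$, $\delta>\frac12$, and $e^1=(C\theta/2^{b+1}-t)p$.

For $\epsilon=1$ and $\lambda^0=z^0$, we have $Q_1^-=\text{const}-\frac12\|z^0\|^2$. This is negative for large $z^0$, so (8) fails with $Q=Q_1^-$.

Next take $z^0=\epsilon\lambda^0=\frac23Be^1$, so that $z^1=(z^0+\epsilon Be^1)/(1+\epsilon)$. As $\epsilon\to0$, we have $\tau_2=1-\epsilon/2+O(\epsilon^2)$, while $c_2$ and $\Lambda_4$ are $O(\epsilon^2)$. Therefore

$$V_1-\tau_2V_0=\tfrac23\ell\|e^1\|^2\epsilon+O(\epsilon^2),\qquad\Lambda_3=\frac{\eta^2\theta^2}{1-\theta^2}\,\epsilon+O(\epsilon^2).$$

For (c) to hold at $k=0$ for all small $\epsilon$, the coefficient of $\Lambda_3$ must be at least $\frac23\ell(1-\theta^2)\|e^1\|^2/(\eta\theta)^2$. This approaches $\frac43$ when we let $t\to0$, and then $\ell\to2$ and $\theta\to0$ with $b$ large.

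**Example 2** (the last term in (b)). Let $\ell=\epsilon=1$, $C=2^{b+1}$, $\mathbb K=[-R,R]^2$, and $f(x)=-P\langle p,x\rangle$. For $P>R$ we have $x^*=z^*=\lambda^*=Rp$. Start from $z^0=\lambda^0=\lambda^*$ and $y^0=x^*+(\frac18+\frac\theta{1+\theta})p$. For $P$ large enough, (5a) returns $x^*$ at every step.

Let $T$ be the largest integer with $\theta^T\ge\frac12$. The cells at step $k$ have width $2\theta^k$, and induction gives

$$y^k-x^*=\Big(\tfrac18+\frac{\theta(-\theta)^k}{1+\theta}\Big)p,\qquad0\le k\le T.$$

Indeed, the coefficient at step $k-1$ has sign $(-1)^{k-1}$ and modulus less than $2\theta^k$, so the quantizer adds $(-\theta)^k$ to it.

Also $\lambda^{k+1}-\lambda^*=\frac12(\lambda^k-\lambda^*+Be^{k+1})$, so $\|\lambda^k-\lambda^*\|\le\eta$. Let $\theta\to1$ and $R=T/80$. By identity (16) below,

$$T\|\lambda^*\|\,\|B\breve x^T-\breve z^T\|=\frac{T^2}{320}+O(T),\qquad Q_1^++\Lambda_1=\frac{T^2}{640}+O(T).$$

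Thus (8) fails with $Q=Q_1^++\Lambda_1$, and hence also with $Q=Q_1^+$.

## 5. CONCLUSION

For smooth convex objectives, admissible step sizes, and an unsaturated quantizer, the convergence theory of QP-ADMM follows from inequality (7). Summing it gives convergence and the $O(1/k)$ rate. Under strong convexity, iterating it gives the linear rate. The rates claimed in [5] are therefore valid under these hypotheses, although two of its constants require correction.

## 6. APPENDIX

### 6.1. Proof of Theorem 3.1

Write $x=x^{k+1}$, $e=e^{k+1}$, and $(y,z,\lambda)=(y^k,z^k,\lambda^k)$. Define

$$h(\xi)=2\langle\nabla f(y)+B\lambda,\xi-x^*\rangle+\alpha\|B\xi-z\|^2+\|\xi-y\|_M^2,$$

$$q(\xi)=\|\xi-x^*\|_M^2+\tfrac1\alpha\|\lambda-\lambda^*+\alpha B(\xi-x^*)\|^2 .$$

By (6),

$$q(\xi)=\tfrac1c\|\xi-x^*\|^2+2\langle\lambda-\lambda^*,B(\xi-x^*)\rangle+\tfrac1\alpha\|\lambda-\lambda^*\|^2. \tag{11}$$

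*The projection.* Expanding $h$ about $y$ and using (6) gives $h(\xi)=\frac1c\|\xi-v\|^2+\text{const}$, where $v$ is the point projected in (5a). The projection inequality $\|x-v\|^2+\|x-x^*\|^2\le\|x^*-v\|^2$ therefore reads

$$h(x)+\tfrac1c\|x-x^*\|^2\le h(x^*)=\alpha\|z-z^*\|^2+\|y-x^*\|_M^2 .$$

Add $\frac1\alpha\|\lambda-\lambda^*\|^2$ to both sides and use (11):

$$q(x)+2\langle\nabla f(y)+B\lambda^*,x-x^*\rangle+\|x-y\|_M^2+\alpha\|Bx-z\|^2\le U_k .$$

Smoothness and $\mu$-convexity of $f$, both applied at $y$, give

$$2\langle\nabla f(y),x-x^*\rangle\ge2f(x)-2f(x^*)-L_f\|x-y\|^2+\mu\|y-x^*\|^2 .$$

Hence

$$q(x)+2g(x)+\|x-y\|_{M-L_fI}^2+\alpha\|Bx-z\|^2\le U_k-\mu\|y-x^*\|^2, \tag{12}$$

and every term on the left is nonnegative.

*The quantization.* By (5d),

$$\lambda-\lambda^*+\alpha B(y^{k+1}-x^*)=(\lambda^{k+1}-\lambda^*)+\alpha(z^{k+1}-z^*).$$

Since $\lambda^{k+1}-\lambda^*=(z^{k+1}-z^*)/\epsilon$, squaring gives

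$$q(y^{k+1})=D_{k+1}^2. \tag{13}$$

Now $\sqrt{q(\xi)+2g(x)}$ is the Euclidean length of

$$\Big(M^{1/2}(\xi-x^*),\ \ \alpha^{-1/2}(\lambda-\lambda^*)+\alpha^{1/2}B(\xi-x^*),\ \ \sqrt{2g(x)}\Big).$$

Moving $\xi$ from $x$ to $y^{k+1}=x+e$ adds the vector $(M^{1/2}e,\alpha^{1/2}Be,0)$, whose length is $\|e\|/\sqrt c$ by (6). The triangle inequality, (12), and (13) give (7). □

### 6.2. Proof of Theorem 3.2

Put $\Gamma_k=\Gamma(x^k,z^k)$ and $\omega_k=\|e^k\|/\sqrt c$. By (3) and (7),

$$U_{k+1}+2\Gamma_{k+1}\le\big(\sqrt{U_k}+\omega_{k+1}\big)^2. \tag{14}$$

Thus $\sqrt{U_k}+\sum_{t>k}\omega_t$ is nonincreasing, so $U_k$ converges. This holds for every choice of the solution $x^*$.

Let $S_k=U_k+2\sum_{t=1}^k\Gamma_t$. Since $U_k\le S_k$, (14) gives $S_{k+1}\le(\sqrt{S_k}+\omega_{k+1})^2$. Hence

$$S_k\le\big(\sqrt{U_0}+E/\sqrt c\big)^2. \tag{15}$$

In particular $\Gamma_k\to0$. Therefore $g(x^k)\to0$, $z^k\to z^*$, and $\lambda^k\to\lambda^*$, and then $By^k\to z^*$ by (5d).

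The bounded sequence $y^k$ has a cluster point $\bar x$, which is also a cluster point of $x^k$. Thus $\bar x\in\mathbb K$, $B\bar x=z^*$, and $g(\bar x)=0$, so $(\bar x,z^*)$ solves (1). With the choice $x^*=\bar x$, the convergent sequence $U_k$ has a subsequence tending to zero. Hence $U_k\to0$. □

### 6.3. Proof of Theorem 3.3

Let $r=B\breve x^k-\breve z^k$. Summing (5d) gives

$$kr=\tfrac1\alpha(\lambda^k-\lambda^0)-B\sum_{t=1}^ke^t, \tag{16}$$

so

$$k\|r\|\le\sqrt{U_k/\alpha}+\tfrac1\alpha\|\lambda^0-\lambda^*\|+\sqrt2E.$$

By convexity, $0\le k\Gamma(\breve x^k,\breve z^k)\le\frac12(S_k-U_k)$. By (3), both entries of the maximum in (8) are at most $\Gamma(\breve x^k,\breve z^k)+\|\lambda^*\|\|r\|$. Since $\|\lambda^*\|\sqrt{U_k/\alpha}-\frac12U_k\le\frac1{2\alpha}\|\lambda^*\|^2$, it follows that $k$ times the maximum is at most

$$\tfrac12S_k+\|\lambda^*\|\Big(\tfrac1{2\alpha}\|\lambda^*\|+\tfrac1\alpha\|\lambda^0-\lambda^*\|+\sqrt2E\Big). \tag{17}$$

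Now apply (15). □

### 6.4. Proof of Theorem 3.4

Here $\lambda^k=z^k/\epsilon$ for all $k\ge0$. Since $M\preceq I/c$,

$$U_k-\mu\|y^k-x^*\|^2\le(1-c\mu)\|y^k-x^*\|_M^2+\frac{1+s^2}{\alpha\epsilon^2}\|z^k-z^*\|^2,$$

whereas

$$D_k^2=\|y^k-x^*\|_M^2+\frac{(1+s)^2}{\alpha\epsilon^2}\|z^k-z^*\|^2 .$$

So (7) gives $D_{k+1}\le\rho D_k+\|e^{k+1}\|/\sqrt c$, and (9) follows by induction. For (10), use $\rho\le\gamma$ and $\sum_{j\ge1}(\theta/\gamma)^j=\theta/(\gamma-\theta)$. □

### 6.5. Proof of Proposition 3.5

Keep the notation of Section 6.1, and put

$$a=\|y^{k+1}-x^*\|,\quad d=\|x-x^*\|,\quad w=z^{k+1}-z^*,\quad\Delta z=z^{k+1}-z,\quad\Delta\lambda=\lambda^{k+1}-\lambda=\Delta z/\epsilon .$$

By (11) and (13),

$$q(x)=U_{k+1}+\tfrac2\epsilon\|w\|^2-\tfrac1c(a^2-d^2)-2\langle\lambda-\lambda^*,Be\rangle .$$

By (5d), $Bx-z=\Delta\lambda/\alpha+(\Delta z-Be)$, so

$$\alpha\|Bx-z\|^2\ge\tfrac1\alpha\|\Delta\lambda\|^2+\tfrac2\epsilon\|\Delta z\|^2-2\langle\Delta\lambda,Be\rangle .$$

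Insert both in (12), noting that $\lambda-\lambda^*+\Delta\lambda=w/\epsilon$. For $0\le\kappa<2$, Young's inequality and $\|Be\|^2\le2\|e\|^2$ give

$$2\|w\|^2-2\langle w,Be\rangle\ge\kappa\|w\|^2-\tfrac2{2-\kappa}\|e\|^2.$$

With $J=\|x-y\|^2_{M-L_fI}+\frac2\epsilon\|\Delta z\|^2+\frac1\alpha\|\Delta\lambda\|^2$, we obtain

$$U_{k+1}+\tfrac\kappa\epsilon\|w\|^2+2g(x)+J\le U_k+\frac{a^2-d^2}c+\frac{2\|e\|^2}{(2-\kappa)\epsilon}. \tag{18}$$

Note also that $a^2-d^2\le2a(a-d)\le2A\|e\|$.

(a) Take $\kappa=0$ in (18), and use (4) and $G\preceq I$.

(b) Take $\kappa=1$ and sum to get $\frac12S_k\le\frac12U_0+2\Lambda_1+\Lambda_2$. Insert this in (17), and use $E\le\eta\theta/(1-\theta)$ and

$$\tfrac12\big(\|\lambda^0-\lambda^*\|+\|\lambda^*\|\big)^2\le4\|\lambda^*\|^2+\|\lambda^0\|^2 .$$

(c) We have $NV_k=U_k+c_1\|y^k-x^*\|_G^2+\frac1{2\epsilon}\|z^k-z^*\|^2$, and comparing coefficients gives $U_k\le\tau_2NV_k$. Put $\beta=cc_1$ and $\sigma=c\mu$. Taking $\kappa=\frac12$ in (18) and using (2) gives

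$$NV_{k+1}\le\tau_2NV_k+\frac{(1+\beta)a^2-(1+\sigma)d^2}c+\frac{4\|e\|^2}{3\epsilon}.$$

Here $\beta=\sigma\delta/(1+\delta)\le\sigma\le1-\delta$, and so

$$(1-3\beta)(1+\sigma)-(1-\beta)^2=\beta\big(\tfrac1\delta-3\sigma-\beta\big)\ge\beta\big(\tfrac1\delta-4(1-\delta)\big)\ge0 .$$

Thus the quadratic form $(1-3\beta)a^2-2(1-\beta)ad+(1+\sigma)d^2$ is nonnegative. Since $0\le1-\beta\le\tau_2$, this gives

$$(1+\beta)a^2-(1+\sigma)d^2\le2(1-\beta)a(a-d)\le2\tau_2A\|e\| .$$

Finally, $\tau_2(1+2s)\ge1$. Therefore

$$NV_{k+1}\le\tau_2\Big(NV_k+\tfrac43\big(2\alpha+\tfrac1\epsilon\big)\eta^2\theta^{2(k+1)}+\tfrac{2A}c\eta\theta^{k+1}\Big).$$

Iterating and summing the two geometric series proves (c). □
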